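# A Short Primal Proof of Single-Commodity Exactness for the Convex Piecewise Linear Unsplittable Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Strong Model of Fortz, Gouveia and Joyce-Moniz for unsplittable flows whose arc costs are convex, piecewise linear, non-negative and zero at zero load. Their main theorem states that, with one commodity, the linear relaxation of this model has an integer optimal solution that solves the problem. We prove it by substituting one constraint into the objective function, without forming the dual program. We also show that, with one commodity and positive arc costs at its demand, every optimal vertex has binary routing variables. Finally, the same substitution covers continuous non-convex costs with non-positive intercepts, and gives a lower bound for several commodities.

*Keywords:* Networks, Unsplittable flows, Piecewise linear costs, Integer programming, Linear relaxation

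## 1. Introduction

This paper concerns the convex piecewise linear unsplittable multicommodity flow (PUMF) problem. Its natural linear programming (LP) relaxations are weak, because they can spread a demand over the cheap initial segments of many arcs. Fortz, Gouveia and Joyce-Moniz [1] address this with their Strong Model (SM), whose relaxation is exact when there is one commodity [1, Theorem 5]. Our purpose is to give a simpler proof of that theorem.

We first define the problem, in the notation of [1]. We are given a directed graph $G=(V,A)$ and a set $K$ of commodities. Commodity $k$ must send $\rho^k>0$ units from $o_k$ to $d_k\neq o_k$ along one path. Arc $a$ has segments $S_a=\{1,\dots,|S_a|\}$, with breakpoints
$$0=b_a^0<b_a^1<\dots<b_a^{|S_a|}\le\infty,$$
the last of which is its capacity. A load $l$ with $b_a^{s-1}\le l\le b_a^s$ costs $g_a(l)=f_a^s+c_a^s l$. The function $g_a$ is continuous and convex, with $g_a(0)=0$ and $c_a^1\ge0$. Hence
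$$g_a\ge 0,\qquad f_a^1=0,\qquad f_a^s\le 0\quad(s\in S_a).$$
The goal is a routing of minimum total cost within the capacities.

The model SM goes back to the conference paper [2]. It uses variable disaggregation, which Croxton, Gendron and Magnanti [3] studied for splittable flows with piecewise linear costs. Beraud-Sudreau *et al.* [4] recently gave column generation methods for more general convex costs. Both [1] and [4] observe that the single-commodity problem is polynomially solvable. The difficulty is to show that fractional solutions of SM cannot be cheaper than a single path.

The only proof of this that we have seen is the one in the manuscript version of [1]; of [2], which also announces single-commodity exactness, we have seen only the abstract. The proof in [1] forms a dual program with four families of variables. It assigns multipliers according to the position of each segment relative to the demand, and reduces what remains to the dual of a shortest path problem. We keep the comparison with shortest paths, but obtain it directly from the elementary fact that the average cost $g_a(l)/l$ is non-decreasing. The only other tool is the classical decomposition of a flow into paths and cycles. No result of [1] is assumed.

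Section 2 recalls the model, and Section 3 contains the whole proof. Sections 4 and 5 are complements: the first examines which solutions of the relaxation are integer, and the second gives two extensions. Section 6 concludes.

## 2. Problem formulation

Variable $y_a^s$ indicates that arc $a$ is on segment $s$. Variable $x_a^{ks}$ indicates that, in addition, commodity $k$ uses $a$. Let $\lambda_i^k$ be $1$ for $i=o_k$, $-1$ for $i=d_k$, and $0$ otherwise. The model SM is:

$$
\begin{aligned}
\min\ &\sum_{a\in A}\sum_{s\in S_a}\Big(f_a^sy_a^s+c_a^s\sum_{k\in K}\rho^kx_a^{ks}\Big) &&&&\text{(1a)}\\
\text{s.t. }&\sum_{a\in\delta^+(i)}\sum_{s\in S_a}x_a^{ks}-\sum_{a\in\delta^-(i)}\sum_{s\in S_a}x_a^{ks}=\lambda_i^k, && i\in V,\ k\in K, &&\text{(1b)}\\
&\sum_{s\in S_a}y_a^s\le1, && a\in A, &&\text{(1c)}\\
&b_a^{s-1}y_a^s\le\sum_{k\in K}\rho^kx_a^{ks}\le b_a^sy_a^s, && a\in A,\ s\in S_a, &&\text{(1d)}\\
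&x_a^{ks}=0, && a\in A,\ k\in K,\ s\in S_a:\ b_a^s<\rho^k, &&\text{(1e)}\\
&b_a^{s-1}y_a^s\le\sum_{k\in K}\min(\rho^k,b_a^{s-1})\,x_a^{ks}, && a\in A,\ s\in S_a, &&\text{(1f)}
\end{aligned}
$$

with $x$ and $y$ binary. The upper bound in (1d) is omitted when $b_a^s=\infty$. In [1], $y$ is also allowed to be continuous. Both versions have the same LP relaxation, in which all variables range over $[0,1]$. We call it SM-LP.

When $|K|=1$ we drop the index $k$. Let $G_\rho=(V,A_\rho)$ consist of the arcs of capacity at least $\rho$, and give arc $a\in A_\rho$ the length $g_a(\rho)\ge0$. By definition, a feasible routing is an $o$–$d$ path in $G_\rho$, and its cost is its length. If there is such a path, we write $L$ for the minimum length, which is the optimal value of PUMF.

We use flow decomposition in the following form [5, Theorem 3.5]: *a non-negative $o$–$d$ flow of value one is a convex combination of incidence vectors of simple $o$–$d$ paths, plus a non-negative combination of incidence vectors of directed cycles.*

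## 3. Single-commodity case

**Theorem 1** ([1, Theorem 5]). *Let $|K|=1$. If PUMF is feasible, then SM-LP has optimal value $L$, attained by a binary solution that describes an optimal routing. Otherwise, SM-LP is infeasible.*

*Proof.* Let $(x,y)$ be feasible for SM-LP. Fix $a\in A$ and $s\in S_a$, and put $t=\max(\rho,b_a^{s-1})$. For $s\ge2$, dividing (1f) by $b_a^{s-1}$ gives $y_a^s\le(\rho/t)\,x_a^s$. Since $f_a^s\le0$ and $f_a^1=0$, for every $s$ we have
$$
f_a^sy_a^s+c_a^s\rho\,x_a^s\ \ge\ \frac{\rho}{t}\,(f_a^s+c_a^st)\,x_a^s. \tag{2}
$$
If $x_a^s>0$, then $\rho\le b_a^s$ by (1e), so $a\in A_\rho$ and $t$ lies in segment $s$. Convexity and $g_a(0)=0$ then give
$$
\frac{\rho}{t}\,(f_a^s+c_a^st)=\frac{\rho}{t}\,g_a(t)\ \ge\ g_a(\rho). \tag{3}
$$
By (1b), the numbers $X_a=\sum_s x_a^s$ therefore form an $o$–$d$ flow of value one in $G_\rho$. Decomposing it shows that PUMF is feasible. Its paths have length at least $L$ and its cycles have non-negative length, so summing (2) and using (3) yields
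$$
\operatorname{cost}(x,y)\ \ge\ \sum_{a\in A_\rho}g_a(\rho)X_a\ \ge\ L. \tag{4}
$$

Conversely, if PUMF is feasible, take a shortest simple $o$–$d$ path in $G_\rho$. On each of its arcs, set $x_a^s=y_a^s=1$ for one segment $s$ containing $\rho$. Set all other variables to zero. This binary solution satisfies (1b)–(1f) and costs $L$. $\square$

The lower bound uses neither (1c) nor (1d). In dual terms, (2) gives constraint (1f) the multiplier $-f_a^s/b_a^{s-1}$ for all $s\ge2$. This value already appears in [1] for the segments up to the one, $\bar s$, that contains $\rho$.

For the later segments, the manuscript of [1] takes $-f_a^s/\rho$ instead, and then needs $f_a^{\bar s}+c_a^{\bar s}\rho\le f_a^s+c_a^s\rho$ for $s>\bar s$. Convexity gives the opposite inequality. For example, take $\rho=1/2$ and the function
$$
g(l)=\max(l,\ 10l-9),\qquad 0\le l\le3, \tag{5}
$$
used in [1, Section 3]. The required inequality then reads $1/2\le-4$. Evaluating each affine piece at the point $t$ of its own segment avoids this step.

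## 4. Integrality of the solutions

The statement in [1] speaks of "the" optimal solution of SM-LP. If the optimum is unique, it is the binary solution of Theorem 1. In general, the statement must be read as in Theorem 1, which is also what the argument of [1] sets out to prove. Indeed, with two identical parallel arcs from $o$ to $d$, the average of the two routings is optimal and fractional.

Our proof nevertheless says something about every optimal solution. Equality must hold throughout (4), so every path in a decomposition of its flow is an optimal routing, and every cycle has length zero. For vertices we can say more.

**Proposition 2.** *Let $|K|=1$ and let $(x,y)$ be a vertex of SM-LP. Suppose that either*

(i) *$(x,y)$ is optimal and $g_a(\rho)>0$ for all $a\in A_\rho$, or*

(ii) *$G$ is acyclic.*

*Then $x$ is binary and describes a simple $o$–$d$ path. In case (i), this path is an optimal routing.*

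*Proof.* View $x$ as a flow in the graph that has one copy of $a$ for each $s\in S_a$, and decompose it. No cycle occurs: this is clear in case (ii), and follows from equality in (4) in case (i). Thus $x$ is a convex combination of incidence vectors $z$ of simple paths. Each $z$ has its support within that of $x$, and uses at most one segment of each arc.

For $s\ge2$, constraint (1f) gives $y_a^s=r_a^sx_a^s$ for some $r_a^s\in[0,1]$. Define
$$
m_a(z)=\frac{\rho\,z_a^1}{b_a^1},\qquad M_a(z)=1-\sum_{s\ge2}r_a^sz_a^s,
$$
where $m_a=0$ if $b_a^1=\infty$. By (1c) and (1d), $y_a^1=(1-\theta_a)m_a(x)+\theta_aM_a(x)$ for some $\theta_a\in[0,1]$. Hence $y=Y(x)$, where $Y$ is the affine map
$$
Y_a^1(z)=(1-\theta_a)m_a(z)+\theta_aM_a(z),\qquad Y_a^s(z)=r_a^sz_a^s\quad(s\ge2).
$$

We check that $(z,Y(z))$ is feasible for each path $z$ of the decomposition. Constraints (1b) and (1e) are clear. For $s\ge2$, the pair $(z_a^s,Y_a^s(z))$ lies in $[0,1]^2$ and is a non-negative multiple of $(x_a^s,y_a^s)$, so it satisfies (1d) and (1f). The remaining constraints amount to $m_a(z)\le Y_a^1(z)\le M_a(z)$, so it suffices to show that $m_a(z)\le M_a(z)$. If $z_a^1=1$, then $\rho\le b_a^1$ and $m_a(z)\le1=M_a(z)$. If $z_a^1=0$, then $m_a(z)=0\le M_a(z)$.

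The vertex $(x,y)$ is thus a convex combination of the feasible points $(z,Y(z))$, and so it equals one of them. In case (i), the path has length $L$ by (4). $\square$

Two examples, both with the cost function (5), show the limits of such statements. Variables that are not listed are zero.

First, $y$ can be fractional at an optimal vertex. With one arc and $\rho=1/2$, the point $x^2=1$, $y^2=1/2$ is a vertex of cost $1/2=L$.

Second, the summary of [1] and the abstract of [2] describe the result as a complete polyhedral description. Read literally, this fails in general. Take $\rho=1$ and two arcs $e=(o,d)$ and $e'=(d,o)$. Constraints (1c) and (1d) imply $x_e^1+x_e^2/3\le1$. Every solution with binary $x$ therefore has $X_e\le1$, and hence $X_{e'}=0$. However,
$$
x_e^1=y_e^1=x_{e'}^1=y_{e'}^1=\tfrac23,\qquad x_e^2=1,\qquad y_e^2=\tfrac13
$$
is feasible for SM-LP. It lies outside the convex hull of the solutions of SM, whether $y$ is declared binary or continuous.

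## 5. Non-convex and multicommodity cases

Theorem 1 also holds for non-convex piecewise linear costs, provided that they are continuous and non-negative, vanish at zero, and have non-positive intercepts. In that case $g_a(l)/l=c_a^s+f_a^s/l$ is non-decreasing on each segment, and hence, by continuity, over all positive loads. This gives (3), and the rest of the proof is unchanged.

The substitution also applies to several commodities. Let $L_k$ be the minimum cost of routing commodity $k$ alone.

**Proposition 3.** *Under the assumptions of Section 1, every feasible solution of SM-LP costs at least $\sum_{k\in K}L_k$.*

*Proof.* Fix $a$ and $s$, and put $t_k=\max(\rho^k,b_a^{s-1})$. For $s\ge2$, constraint (1f) reads $y_a^s\le\sum_k(\rho^k/t_k)\,x_a^{ks}$. As in (2), the term of (1a) indexed by $(a,s)$ is then at least
$$
\sum_{k\in K}\frac{\rho^k}{t_k}\,(f_a^s+c_a^st_k)\,x_a^{ks}.
$$
Sum over $a$ and $s$. By (3) and flow decomposition, the terms of commodity $k$ add up to at least $L_k$. $\square$

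In particular, SM-LP is exact whenever the commodities have individually optimal paths that are pairwise arc-disjoint.

## 6. Summary and conclusions

We have proved the single-commodity exactness of SM by one substitution in its objective function. Constraints (1e) and (1f) force the flow on each segment to pay at least the average cost of some load $t\ge\rho$. Since average costs do not decrease, splitting the demand brings no saving, and a shortest path is optimal for the relaxation. With several commodities, the same argument shows that the relaxation charges at least the sum of their individual optimal costs.
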